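# Taming Stochastic Gradient Descent in Hindsight: Critical Growth Exponents and Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Taming stabilizes stochastic gradient descent (SGD) on steep objectives by dividing each step by a scale that dominates the gradient. To keep the steps unbiased, this scale is fixed before the gradient is sampled, and it is usually supplied by the user. We ask whether it can instead be read off the gradients already seen, and we find an exact threshold. On dissipative objectives whose stochastic gradients grow like $\|x\|^n$, taming by the largest past gradient converges almost surely if $n<4$. At $n=4$ it can diverge doubly exponentially, already for $f(x)=\|x\|^5$. With separate scales for $m$ blocks of coordinates, the threshold drops to exactly $(m+1)^{1+1/m}/m$, which tends to $1$. The same analysis gives the exact threshold of delayed AdaGrad with a global step-size. Finally, skipping each update with an arbitrarily small fixed probability restores almost sure convergence for every polynomial growth rate.

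## 1 Introduction

**Background.** We consider the non-convex problem
$$\min_{x\in\mathbb R^d} f(x) \tag{Opt}$$
and the stochastic gradient method
$$x_{t+1}=x_t-\gamma_t\hat g_t, \tag{SGD}$$
where $\hat g_t$ is an unbiased estimate of $\nabla f(x_t)$. If $\nabla f$ is Lipschitz, then $\nabla f(x_t)\to0$ almost surely (a.s.) under standard conditions [4]. If $\nabla f$ grows superlinearly, a single overshoot can start a cascade of ever larger steps.

Apidopoulos, Lytras & Mertikopoulos [2] prevent this by *taming*, a technique from the numerical analysis of stochastic differential equations [11]. Their basic scheme is
$$x_{t+1}=x_t-\frac{\gamma_t}{1+\lambda_t r(x_t)}\,\hat g_t, \tag{TSGD}$$
and they prove its almost sure convergence under $(L_0,L_1)$-smoothness, that is, $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$.

**The role of the scale function and related work.** The function $r$ must dominate both the gradient and the noise. The user must therefore know their growth, or settle for a very conservative bound. Using $\|\hat g_t\|$ instead would require no such knowledge, but it biases the step [2, Remark 2], [15].

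Past gradients have neither drawback, and for this reason they are used in *delayed* adaptive methods. Li & Orabona [13] proved almost sure convergence of delayed AdaGrad when $f$ and $\nabla f$ are Lipschitz. At the other extreme, Crawshaw & Liu [8] showed that it can diverge, for a sufficiently large step-size, on an $(L_0,L_1)$-smooth objective assembled from exponential pieces. Polynomial losses lie between these two results.

**Our contributions.** We study the following question:

*How steep can an objective be if it is to be tamed by its own past gradients?*

When the coordinates are split into $m$ blocks, each with its own scale, the critical growth exponent of the gradient is
$$n_m=\frac{(m+1)^{1+1/m}}{m},\qquad n_1=4,\quad n_2\approx2.60,\quad n_3\approx2.12,\quad n_m\to1. \tag{1}$$

1. Below $n_m$, the method converges a.s. and coincides with (SGD) after finitely many steps (Theorem 1). No global Hessian bound and no sub-Gaussian tails are needed. The argument also extends the theorems of [13] to superlinear gradients (Theorem 2).
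2. At $n_m$, the method can diverge for every polynomial choice of $\gamma_t$ and $\lambda_t$ (Theorems 3 and 4).
3. Random pauses remove the threshold (Theorem 5).

The constant (1) is known in a different subject, as the optimal acceleration ratio for contract scheduling on $m$ processors [3]. Our proof shows that a divergent trajectory would have to produce such a schedule. We know of no earlier appearance of this constant in the stability theory of stochastic gradient methods.

## 2 Problem setup and preliminaries

Write $x=(x^1,\dots,x^m)$ for a fixed partition of the coordinates into blocks. The case $m=1$ gives a global step-size, and $m=d$ a coordinate-wise one.

**2.1. Assumptions on the objective.**

**Assumption 1.** $f$ is $C^2$, and there is $R>0$ such that, for every $i$, $\langle\nabla_if(x),x^i\rangle\ge0$ whenever $\|x^i\|>R$.

For $m=1$, this is weaker than the gradient coercivity condition $\langle\nabla f(x),x\rangle=\Omega(\|x\|^2)$ of [2].

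**2.2. Assumptions on the oracle.** We have $\hat g_t=\mathsf G(x_t;\omega_t)$, where the seeds $\omega_t\in\Omega$ are i.i.d. and $\mathbb E\,\mathsf G(x;\omega)=\nabla f(x)$. The point $x_1$ is deterministic. We write $\mathcal F_t$ for the history before $\omega_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2.** There are $\alpha>2$ and $A\ge1$ such that:

(a) $\mathbb E\|\mathsf G(x;\omega)\|^\alpha$ is locally bounded in $x$.

(b) For every $i$, $\mathbb E\|\mathsf G^i(x;\omega)\|^2\le A\,(\mathbb E\|\mathsf G^i(x;\omega)\|)^2$ whenever $\|x^i\|>R$.

We say that the oracle has *growth order* $n>0$ if
$$\Gamma(x):=\big(1+\mathbb E\|\mathsf G(x;\omega)\|^2\big)^{1/2}=\mathcal O\big((1+\|x\|)^n\big).$$

**2.3. Discussion on the assumptions.** Assumption 2(b), which is not needed in [2], ensures that a sample has a fair chance of revealing the size of the oracle. It holds for additive standard Gaussian noise. By equivalence of norms, it also holds whenever the maps $\omega\mapsto\mathsf G(x;\omega)$ span a finite-dimensional space. This covers all finite-sum minibatch oracles and all polynomial models with Gaussian data.

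As an example, let
$$f(x)=\frac1{2N}\sum_{j=1}^N(h_j(x)-y_j)^2+\frac\mu2\|x\|^2,\qquad \mu>0, \tag{2}$$
where each $h_j$ is a polynomial of degree $L$ that is homogeneous in every block. Euler's identity gives $\langle\nabla_if,x^i\rangle\ge\mu\|x^i\|^2-\mathcal O(1)$. Both assumptions therefore hold for minibatch sampling, with growth order $2L-1$. This includes phase retrieval and matrix factorization ($L=2$), as well as linear networks of depth $L$.

Such objectives need not be $(L_0,L_1)$-smooth. For $h(u,v)=uv$ and $y=1$, the gradient on the curve $uv=1$ is $\mu(u,v)$, while $\partial_v^2f=u^2+\mu$.

## 3 Taming in hindsight and first results

**3.1. The scheme.** Let
$$r_t^i=\max\{1,\|\hat g_1^i\|,\dots,\|\hat g_{t-1}^i\|\}.$$
*Hindsight-tamed SGD* is the recursion
$$x_{t+1}^i=x_t^i-\frac{\gamma_t}{\max\{1,\lambda_tr_t^i\}}\,\hat g_t^i. \tag{HSGD}$$
Its step-sizes are $\mathcal F_t$-measurable, so they introduce no bias. For the convergence results we take
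$$\gamma_t\propto t^{-p},\qquad\lambda_t\propto t^{-q},\qquad p\le1,\qquad 1/\alpha<q<p-1/2. \tag{3}$$

We also consider the delayed AdaGrad method of [13]:
$$x_{t+1}^i=x_t^i-\frac{\gamma\,\hat g_t^i}{(U_{t-1}^i)^{1/2+\varepsilon}},\qquad U_t^i=1+\sum_{s\le t}\|\hat g_s^i\|^2. \tag{DA}$$

**3.2. Analysis and results.**

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that the oracle has growth order $n<n_m$. Run (HSGD) with parameters (3). Then, with probability $1$, the iterates are bounded, all but finitely many updates are those of (SGD), and $\nabla f(x_t)\to0$.*

A heuristic explains the value $n_1=4$. Suppose that $w_t=\log\|\hat g_t\|$ is increasing rapidly. The step at time $t$ has length about $e^{w_t-w_{t-1}}$, so at worst
$$w_{t+1}\approx n(w_t-w_{t-1}).$$
The polynomial $z^2-nz+n$ has real roots exactly when $n\ge4$. For smaller $n$ the solutions oscillate, and the cascade cannot sustain itself.

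The proof, in Appendix C, has two main steps. First, we bound the iterates by their *realized* quadratic variation, which is controlled by the largest jump of the logarithmic scale. Second, we show that each new record jump must fit within a budget set by the previous record. A deterministic lemma then excludes unbounded records when $n<n_m$.

*Remark 1.* Every trajectory eventually coincides with a run of (SGD) started at one of countably many times. Hence any saddle avoidance theorem for (SGD) that holds for all starting points and times also applies to (HSGD).

The same argument replaces the global Lipschitz hypotheses of [13] by Assumption 1 and a growth bound.

**Theorem 2.** *Suppose that Assumption 1 holds, $\Omega$ is finite, $m\in\{1,d\}$ and $\varepsilon\in(0,1/2]$. If the oracle has growth order $n<(1+2\varepsilon)^{1/m}n_m$, then the iterates of (DA) are bounded and $\nabla f(x_t)\to0$ with probability $1$.*

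## 4 Divergence analysis

Our negative results apply to any recursion
$$x_{t+1}^i=x_t^i-\beta_t^i\hat g_t^i,\qquad \beta_t^i\ \ \mathcal F_t\text{-measurable}. \tag{4}$$
For one block, no special construction is needed: a lower bound on the growth of the oracle is enough.

**Theorem 3.** *Let $m=1$ and $\kappa\ge1$. Suppose that $\beta_t\ge c\,t^{-k}r_t^{-\kappa}$ for some $c,k>0$, and that for some $C,a,R>0$,*
$$\mathbb P\big(\|\mathsf G(x;\omega)\|\le\theta\|x\|^{4\kappa}\big)\le C\theta^a\qquad\text{for all }\theta>0,\ \|x\|\ge R. \tag{5}$$
*Let $\mathcal D_T=\{\|x_{t+1}\|\ge\exp(2^t)\text{ for all }t\ge T\}$. Then:*

*(a) For every $T$, $\mathbb P(\mathcal D_T\mid\mathcal F_T)>0$ whenever $\mathsf G(x_T;\cdot)$ is not essentially bounded.*

*(b) $\mathbb P(\mathcal D_1)\ge1/2$ whenever $\|x_1\|$ is large enough.*

With $\kappa=1$, this covers (HSGD) for all polynomial schedules. Condition (5) holds with $a=1$ for $f(x)=\|x\|^5$ and additive standard Gaussian noise, as one sees by projecting $\mathsf G$ onto $x$. With $\kappa=1+2\varepsilon$, the theorem covers (DA), because $U_{t-1}\le t\,r_t^2$. Applying part (b) to exact gradients of $\|x\|^{4\kappa+1}$ shows that, for $m=1$, the threshold $4+8\varepsilon$ of Theorem 2 is exact.

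*Example.* Take $m=1$ and the online regression loss $\frac12(\langle v,x\rangle^L-y)^2$, with $v\sim\mathcal N(0,I)$ and $y=\langle v,x_*\rangle^L+\mathcal N(0,1)$. The polynomial $P=\langle\mathsf G,x\rangle$ has degree $2L$ in the Gaussian variables and mean $\Omega(\|x\|^{2L})$ for large $x$. So Assumptions 1 and 2 hold, with growth order $2L-1$. For $L\ge3$, the Carbery–Wright inequality [6],
$$\mathbb P(|P|\le\theta\|P\|_{L^2})\le C_L\theta^{1/(2L)},$$
gives (5) with $\kappa=1$. Thus (HSGD) converges a.s. for the quadratic link. For the cubic link, it diverges with positive probability from every $x_1\ne0$.

With several blocks, a cascade can visit them in turn, so that each block meets a scale that is $m$ steps old.

**Theorem 4.** *For every $m\ge2$ there is a $C^\infty$ function $f$ on $\mathbb R^m$ with the following properties.*

*(a) It is $(L_0,L_1)$-smooth, $x^i\partial_if(x)\ge(x^i)^2$ for all $i$, and $\|\nabla f(x)\|=\mathcal O((1+\|x\|)^{n_m})$.*

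*(b) Run (4) coordinate-wise with additive standard Gaussian noise and $c\,t^{-k}\le\beta_t^ir_t^i\le t^k/c$ for some $c,k>0$. From every initial point, $\|x_t\|\to\infty$ doubly exponentially with positive probability.*

This includes (HSGD) with any polynomial schedule, so Theorem 1 is sharp for every $m$. It also includes (DA) with $\varepsilon=0$. The proofs are in Appendix D.

## 5 Taming with random pauses

A cascade uses each record gradient to reach a still steeper region. If a record is observed but not acted on, the scale grows while the iterate stays put.

Fix $\delta\in(0,1)$. Let $\xi_t\in\{0,1\}$ be i.i.d. coins, independent of the seeds, with $\mathbb P(\xi_t=0)=\delta$. Consider
$$x_{t+1}^i=x_t^i-\frac{\xi_t\gamma_t}{\max\{1,\lambda_tr_t^i\}}\,\hat g_t^i, \tag{PHSGD}$$
where the scales are updated at every step, including pauses.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, and run (PHSGD) with parameters (3). Assume that either*

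*(a) the oracle has some finite growth order, or*

*(b) $m=1$, and there is $C_0$ with $\Gamma(x')\le C_0\Gamma(x)$ whenever $\|x'-x\|\le1$.*

*Then, with probability $1$, the iterates are bounded, the denominators are eventually equal to $1$, and $\nabla f(x_t)\to0$.*

Part (a) covers (2) at every depth, with global or layer-wise scales. Part (b) allows exponential growth. By Grönwall's inequality, its hypothesis holds if $f$ is $(L_0,L_1)$-smooth and $\mathbb E\|\mathsf G\|^2=\mathcal O(1+\|\nabla f\|^2)$. In both cases the method makes one oracle call per step and is given no growth bound. The proof is in Appendix E.

## 6 Concluding remarks

Past gradients can replace a prescribed scale function up to the growth order $n_m$, and beyond it if the method pauses at random. These statements are qualitative: we give no convergence rates, and the divergence probabilities in Theorems 3(a) and 4 can be very small. The objective in Theorem 4 is also a worst-case construction. We do not know the exact threshold for polynomial objectives when $m\ge2$.

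# A Further related work

Prescribed state-dependent scales also appear in [12, 15]. There are two classical ways to do without them. Andradóttir [1] draws two independent gradients at each point and normalizes each by the other, so our pauses can be viewed as an occasional version of her second sample. Expanding truncations [7] reset the method when it leaves a growing ball, and thus depend on the current sample. Running maxima of gradient statistics are used in [9, 14].

Three ingredients of our proofs have precedents. Lemma B.1 is a self-normalized form of Bottou's confinement argument [5]. Lemma B.2 with $\kappa=1$ is essentially the scheduling lower bound of [3]; we prove the variant we need. Triggering a doubly exponential cascade by one large increment is the mechanism used in [10] for the untamed Euler scheme.

# B Auxiliary lemmas and results

We use the Paley–Zygmund inequality in the following form: if $X\ge0$ and $\mathbb EX^2\le A(\mathbb EX)^2$, then
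$$\mathbb P\big(X^2\ge\mathbb EX^2/(4A)\big)\ge1/(4A). \tag{B.1}$$

**Lemma B.1.** *Let $y_{t+1}=y_t+D_t$ be an adapted process in Euclidean space, with $y_1$ deterministic and $v_t:=\mathbb E_t\|D_t\|^2<\infty$. Suppose that, whenever $\|y_t\|>R$,*
$$\langle\mathbb E_tD_t,y_t\rangle\le0\qquad\text{and}\qquad v_t\le A(\mathbb E_t\|D_t\|)^2,$$
*where $A\geq1$. Let $Q_t=\sum_{s\le t}\|D_s\|^2$. Then, for every $\epsilon>0$,*
$$\sup_t\frac{\|y_{t+1}\|}{(1+Q_t)^{(1+\epsilon)/2}}<\infty\quad\text{a.s.}$$

*Proof.* Enlarge $R$ so that $\|y_1\|\le R$, and let $V(y)=(\|y\|-R)_+^2$. The gradient $\nabla V(y)$ is a nonnegative multiple of $y$, has norm $2\sqrt{V(y)}$, and is $2$-Lipschitz. Hence
$$V(y+D)\le V(y)+\langle\nabla V(y),D\rangle+\|D\|^2. \tag{B.2}$$

Fix $K,M\ge1$. Let $\tau$ be the first $t$ with $Q_{t-1}>K^2$ or $V(y_t)\ge M^2K^2$, and put $\mu_t=\mathbb E_t\min\{\|D_t\|^2,K^2\}$. Then
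$$\mathbb E\sum_{t<\tau}\mu_t=\mathbb E\sum_{t<\tau}\min\{\|D_t\|^2,K^2\}\le2K^2.$$
If $\|y_t\|>R$, then (B.1) gives $\min\{v_t,K^2\}\le16A^2\mu_t$.

Set $D_t'=D_t$ if $\|y_t\|>R$ and $v_t\le K^2$. Otherwise, set $D_t'=D_t\mathbb 1\{\|D_t\|\le K\}$. For $t<\tau$, (B.2) yields
$$\mathbb E_tV(y_t+D_t')-V(y_t)\le\begin{cases}\mu_t&\text{if }\|y_t\|\le R,\\ v_t&\text{if }\|y_t\|>R,\ v_t\le K^2,\\ 3MK^2&\text{if }\|y_t\|>R,\ v_t>K^2.\end{cases}$$
Each of these bounds is at most $48A^2M\mu_t$.

The process $y_t'=y_1+\sum_{s<t\wedge\tau}D_s'$ equals $y_t$ whenever $t\le\tau$ and $Q_{t-1}\le K^2$. Summing the increments gives $\mathbb EV(y_t')\le96A^2MK^2$.

Let $E$ be the event that some $t$ satisfies both $Q_{t-1}\le K^2$ and $V(y_t)\ge M^2K^2$. On $E$ we have $\tau<\infty$ and $V(y'_\tau)\ge M^2K^2$. Fatou's lemma therefore gives $\mathbb P(E)\le96A^2/M$.

Take $K=2^j$ and $M=2^{\epsilon j}$. By the Borel–Cantelli lemma, a.s. for all large $j$ and all $t$, the bound $Q_t\le4^j$ implies $\|y_{t+1}\|\le R+2^{(1+\epsilon)j}$. ∎

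**Lemma B.2.** *Let $\kappa\ge1$, and let $w^1,\dots,w^m$ be nondecreasing sequences with $w_0^i=0$. Put*
$$b_t=\max_{s\le t,\ i\le m}\,(w_s^i-\kappa w_{s-1}^i).$$
*If $b_t\to\infty$, and $w_t^i\le\nu b_{t-1}$ for all $i$ and all $t\ge T\ge2$, then $\nu\ge\kappa^{1/m}n_m$.*

*Proof.* Let $t_1<t_2<\cdots$ be the times $t\ge T$ at which $b_t>b_{t-1}$. Let $i_j$ be a block attaining the maximum at time $t_j$, and set $W_j=w_{t_j}^{i_j}$. Then $W_j\ge b_{t_j}>0$ and $W_j\to\infty$.

For large $j$, the block $i_j$ has occurred before. Let $\pi(j)<j$ be its latest occurrence. Since $b_{t_{j+1}-1}=b_{t_j}$,
$$W_{j+1}\le\nu b_{t_j}\le\nu\,(W_j-\kappa W_{\pi(j)}).$$
Apply the AM–GM inequality to $\kappa W_{\pi(j)}$ and $m$ copies of $W_{j+1}/(m\nu)$. This gives
$$W_j^{m+1}\ge\theta\,W_{j+1}^mW_{\pi(j)},\qquad\theta=\kappa\,(n_m/\nu)^m.$$

For each block among $i_1,\dots,i_j$, take its latest value among $W_1,\dots,W_j$. Let $P_j$ be the product of these at most $m$ numbers. For large $j$ we have $P_j/P_{j-1}=W_j/W_{\pi(j)}$, so $\Phi_j=P_j/W_{j+1}^m>0$ satisfies $\Phi_j\ge\theta\Phi_{j-1}$.

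On the other hand, $\Phi_j\le1$ whenever $W_{j+1}\ge\max\{1,W_1,\dots,W_j\}$, which happens infinitely often. Hence $\theta\le1$. ∎

# C Convergence analysis of (HSGD) and (DA)

**C.1. A pathwise inequality.** We treat (HSGD) as the case $\delta=0$ of (PHSGD), and include past coins in $\mathcal F_t$. Let
$$\eta_t=\gamma_t/\lambda_t,\qquad\zeta_t=\max\{1,\|\hat g_t\|/\Gamma(x_t)\}.$$
We have $\mathbb E_t\zeta_t^2\le2$, and $\sum_t\eta_t^2<\infty$ by (3). So $\sum_t\eta_t^2\zeta_t^2<\infty$ a.s.

Set $w_0^i=b_0=0$, and define
$$w_t^i=\log\max\Big\{1,\max_{s\le t}\frac{\|\hat g_s^i\|}{\zeta_s}\Big\},\qquad b_t=\max_{s\le t,\ i\le m}\xi_s\,(w_s^i-w_{s-1}^i).$$
These definitions give
$$r_t^i\ge e^{w_{t-1}^i},\qquad\|\hat g_t^i\|\le\zeta_te^{w_t^i},\qquad w_t^i\le\max_{s\le t}\log\Gamma(x_s). \tag{C.1}$$
Hence $\|x_{t+1}^i-x_t^i\|\le\eta_t\zeta_te^{b_t}$, and a.s.
$$Q_t^i:=\sum_{s\le t}\|x_{s+1}^i-x_s^i\|^2=\mathcal O(e^{2b_t}). \tag{C.2}$$
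Throughout this appendix, implied constants may be random.

By Assumptions 1 and 2, Lemma B.1 applies to each block, with $A/(1-\delta)$ in place of $A$. So, for every $\epsilon>0$, a.s.
$$\log(1+\|x_{t+1}\|)\le(1+\epsilon)b_t+\mathcal O(1). \tag{C.3}$$
If the oracle has growth order $n$, then (C.1) and (C.3) give
$$w_t^i\le n(1+\epsilon)\,b_{t-1}+\mathcal O(1). \tag{C.4}$$

**C.2. From boundedness to convergence.** We use two published results. Suppose that $f$ is bounded below, $\nabla f$ is Lipschitz, and the oracle is unbiased with bounded variance.

- If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then (SGD) satisfies $\nabla f(x_t)\to0$ a.s. [4, Proposition 3].
- If moreover $f$ is Lipschitz and the noise is uniformly bounded, the same conclusion holds for (DA) with $m\in\{1,d\}$ and $\varepsilon\in(0,1/2]$ [13, Theorems 1 and 2].

For $N\in\mathbb N$, let $f_N$ be a compactly supported $C^2$ function that equals $f$ on the ball of radius $N+1$. Put
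$$\mathsf G_N(x;\omega)=\nabla f_N(x)+\mathbb 1\{\|x\|\le N\}\,(\mathsf G(x;\omega)-\nabla f(x)).$$

**Lemma C.1.** *Under Assumptions 1 and 2 and (3), a.s. on the event that the iterates of (PHSGD) are bounded, the denominators are eventually $1$ and $\nabla f(x_t)\to0$.*

*Proof.* Since $q\alpha>1$, the sum $\sum_t\lambda_t^\alpha\|\hat g_t\|^\alpha\mathbb 1\{\|x_t\|\le N\}$ has finite expectation. So $\lambda_t\|\hat g_t\|\to0$ a.s. on bounded trajectories. For $t\ge T$,
$$\lambda_tr_t^i\le\lambda_tr_T^i+\sup_{s\ge T}\lambda_s\|\hat g_s\|,$$
and therefore $\lambda_tr_t^i\to0$.

It follows that, for some integers $N$ and $T$, the trajectory coincides from time $T$ on with (SGD) started at $x_T$ and driven by $\xi_t\mathsf G_N(\cdot\,;\omega_t)$. This oracle is unbiased for $(1-\delta)f_N$ and has bounded variance. Apply the first cited result to each of these countably many runs. ∎

***Proof of Theorem 1.*** Choose $\epsilon$ and $\nu$ with $n(1+\epsilon)<\nu<n_m$. If $b_t\to\infty$, then (C.4) gives $w_t^i\le\nu b_{t-1}$ for large $t$. This contradicts Lemma B.2 with $\kappa=1$. So $b_t$ is bounded a.s., and by (C.3) so is $x_t$. Lemma C.1 completes the proof. ∎

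***Proof of Theorem 2.*** Since $\Omega$ is finite, Assumption 2 holds and $\zeta_t\le\bar\zeta$ for a constant $\bar\zeta$. Choose $\kappa\in(1,1+2\varepsilon)$ with $n<\kappa^{1/m}n_m$. Keep the definition of $w_t^i$, and define $b_t$ as in Lemma B.2.

We verify (C.2) for a fixed block, dropping its index. The steps with $U_t\le2U_{t-1}$ contribute at most
$$4\gamma^2\sum_t\frac{U_t-U_{t-1}}{U_t^{1+2\varepsilon}}\le4\gamma^2\int_1^\infty\frac{du}{u^{1+2\varepsilon}}<\infty.$$
Since $U_{t-1}\ge r_t^2\ge e^{2w_{t-1}}$, any other step has squared length at most
$$\gamma^2\bar\zeta^2\,e^{2b_t}\,U_{t-1}^{\kappa-1-2\varepsilon}.$$
The last factor is summable over these steps, because $U$ at least doubles at each of them.

Thus (C.2) holds, and (C.3) and (C.4) follow as before. Lemma B.2 shows that $b_t$, and hence $x_t$, is bounded a.s. On $\{\sup_t\|x_t\|\le N\}$, the run coincides with (DA) for $(f_N,\mathsf G_N)$, and the second cited result applies. ∎

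# D Divergence at the critical exponent

**D.1. Proof of Theorem 3.** Let $\epsilon_t=\epsilon t^{-k}$. By increasing $k$ and taking $\epsilon\le\min\{1,c,1/R\}$ small, we may assume that
$$\beta_t\ge\epsilon_tr_t^{-\kappa},\qquad C\sum_t\epsilon_t^{4\kappa a}\le1/2.$$
Call $t$ *good* if $\|x_t\|<R$ or $\|\hat g_t\|\ge(\epsilon_t\|x_t\|)^{4\kappa}$. By (5), for every $S$, all times $t\ge S$ are good with probability at least $1/2$ given $\mathcal F_S$.

Let $K=2^{16k+4}$ and consider the statement
$$\|\hat g_t\|\ge(\epsilon_t\|x_t\|)^{4\kappa}\qquad\text{and}\qquad Y_t:=\frac{\|\hat g_t\|}{r_t^{2\kappa}}\ge K\epsilon_t^{-8}\exp(2^t). \tag{I$_t$}$$

Assume (I$_t$). Then $\|\hat g_t\|\ge Y_t\ge1$ and $r_{t+1}=\|\hat g_t\|$. The step at time $t$ has length at least
$$\Delta_t:=\epsilon_t\sqrt{Y_t\|\hat g_t\|}\ \ge\ 2\epsilon_t^{-1}\|\hat g_t\|^{1/2}\ \ge\ 2\|x_t\|.$$
Therefore
$$\|x_{t+1}\|\ge\Delta_t/2\ge\epsilon_tY_t/2\ge\max\{R,\exp(2^t)\}.$$
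If $t+1$ is good, the first half of (I$_{t+1}$) follows, and
$$Y_{t+1}\ge\frac{(\epsilon_{t+1}\Delta_t/2)^{4\kappa}}{\|\hat g_t\|^{2\kappa}}\ge\Big(\frac{\epsilon_{t+1}^8Y_t^2}{16}\Big)^{\kappa}\ge K\epsilon_{t+1}^{-8}\exp(2^{t+1}).$$
The last inequality uses $\epsilon_{t+1}/\epsilon_t\ge2^{-k}$ and $\kappa\ge1$.

So $\mathcal D_T$ occurs if (I$_T$) holds and all later times are good. Now (I$_T$) holds as soon as $\|\hat g_T\|$ exceeds a finite $\mathcal F_T$-measurable threshold, which proves (a). Since $r_1=1$, (I$_1$) holds if time $1$ is good and $\|x_1\|$ is large, which proves (b). ∎

**D.2. Proof of Theorem 4.** Let $n=n_m\le4$ and $z=(m+1)^{1/m}$. Define
$$X_t=\exp\Big(\frac{m}{m+1}z^t\Big),\qquad\ell_t=e^{-t}X_t,\qquad u_t=e^tX_t,\qquad a_t=\exp(z^t-5t).$$
Since $z^m=m+1$ and $nm/(m+1)=z$,
$$a_t/a_{t-m}=e^{-5m}X_t,\qquad a_t\le e^{-t}\ell_{t-1}^{\,n}. \tag{D.1}$$
Write $\ll$ when the ratio of the two sides decays faster than every power of $t$. Comparing logarithms and using $m\ge2$ gives
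$$u_{t-1}\ll\ell_t,\qquad a_{t-m}\ll\ell_t,\qquad u_t\ll a_t. \tag{D.2}$$

*Construction.* Let $[t]\in\{1,\dots,m\}$ be the residue of $t$ modulo $m$. Define a ramp and a switch by
$$\rho_s(y)=\min\{(|y|-\ell_s)_+,\ u_s-\ell_s\},\qquad\chi_s(y)=\min\{(|y|/\ell_s-1)_+,\ 1\}.$$
For a large $t_0$ depending only on $m$, set
$$F(x)=\sum_{t\ge t_0}a_t\,\rho_{t-m}(x^{[t]})\,\chi_{t-1}(x^{[t-1]}).$$
Finally, let
$$\varphi(y)=\prod_{j=1}^m\frac1{\pi\cosh y^j},\qquad H=F*\varphi,\qquad f(x)=H(x)+\tfrac12\|x\|^2.$$

*Proof of (a).* The $t$-th term of $F$ vanishes unless $\|x\|\ge\ell_{t-1}$. Its gradient has norm at most $a_t(1+u_{t-m}/\ell_{t-1})\le2a_t$. So the sum is locally finite, and (D.1) gives $\|\nabla F(x)\|\le2\|x\|^n$ almost everywhere. The density $\varphi$ and all its derivatives decay exponentially. Hence $f$ is $C^\infty$ and has the stated growth.

The derivative $\partial_jF(y)$ is odd in $y^j$ and nonnegative for $y^j>0$. The density $\varphi$ is even and decreasing in each $|y^j|$. Pairing $y^j$ with $-y^j$ in the convolution gives $x^j\partial_jH(x)\ge0$. Therefore $x^j\partial_jf\ge(x^j)^2$ and $|\partial_jH|\le|\partial_jf|$.

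Since $|\partial_l\varphi|\le\varphi$, for $x^j\ge0$ we have
$$|\partial_l\partial_jH(x)|\le(|\partial_jF|*\varphi)(x)=\partial_jH(x)+2\int_{y^j<0}|\partial_jF(y)|\,\varphi(x-y)\,dy.$$
The $j$-th partial derivative of the $t$-th term vanishes unless $|y^j|\ge\ell_{t-m}$. The integral is therefore at most $\sum_t2a_te^{-\ell_{t-m}}<\infty$. The case $x^j<0$ is symmetric, so $f$ is $(L_0,L_1)$-smooth.

*The gradient along the cascade.* For large $t$, let
$$\mathcal B_t=\{x:\ 3\ell_s\le|x^{[s]}|\le u_s/2\ \text{ for }t-m\le s<t\}.$$
If $x\in\mathcal B_t$ and $\|y-x\|_\infty<\ell_{t-m}$, then $2\ell_s<|y^{[s]}|<u_s$ for these $s$. By (D.2), the following hold at such a point $y$:

- In terms of index less than $t$, both the ramp and the switch are saturated.
- In terms of index greater than $t$, the switch is zero.
- In term $t$, the switch is $1$ and the ramp is on its linear part.

So $\nabla F(y)=\operatorname{sgn}(x^{[t]})\,a_te_{[t]}$, where $e_j$ denotes the $j$-th basis vector. The remaining points $y$ change the convolution by $\mathcal O(u_{t-1}^ne^{-\ell_{t-m}/2})=o(1)$. Thus, for large $t$,
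$$\big\|\nabla f(x)-x-\operatorname{sgn}(x^{[t]})\,a_te_{[t]}\big\|\le1\qquad\text{on }\mathcal B_t. \tag{D.3}$$

*Proof of (b).* Call a time $s$ *regular* if
$$a_s/2\le|\hat g_s^{[s]}|\le2a_s\qquad\text{and}\qquad|\hat g_s^j|\le r_s^j\ \text{ for }j\ne[s].$$
Fix $T$ large in terms of $m,c,k,x_1$. Let $E$ be the event that:

- $\|\hat g_s\|_\infty\le1$ for $s<T$;
- the times $T,\dots,T+2m-1$ are regular;
- $\|\hat g_s-\nabla f(x_s)\|\le s$ for all $s\ge T+2m$.

The noise variables are independent, have positive densities, and have summable tail probabilities at these levels. So $\mathbb P(E)>0$.

We show by induction that, on $E$, every $t\ge T+2m$ is regular and satisfies $x_t\in\mathcal B_t$. Suppose that $T,\dots,t-1$ are regular, and let $t-m\le s<t$. So far, the scale of coordinate $[s]$ has changed only at times congruent to $s$. Hence
$$r_s^{[s]}\in[a_{s-m}/2,\ 2a_{s-m}],\qquad r_t^{[s]}\ge a_s/2.$$

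By (D.1), the move of this coordinate at time $s$ has length $X_s$ up to a factor polynomial in $s$. This length therefore lies in $[4\ell_s,u_s/4]$. Each of its other moves before time $t$ has length at most $2t^ka_{s-m}/c$. By (D.2), these moves and $|x_1^{[s]}|$ add up to at most $\ell_s$. Thus $x_t\in\mathcal B_t$.

Now (D.3) and (D.2) give
$$\big||\hat g_t^{[t]}|-a_t\big|\le u_{t-m}+t+1\le a_t/2,$$
and, for $t-m<s<t$,
$$|\hat g_t^{[s]}|\le u_s+t+1\le a_s/2\le r_t^{[s]}.$$
So $t$ is regular, which completes the induction. On $E$ we obtain $\|x_t\|\ge\ell_{t-1}$ for all large $t$. ∎

# E Convergence analysis of (PHSGD)

By Lemma C.1, it suffices to prove that the iterates are bounded a.s. We use the notation of Section C.1.

***Proof of Theorem 5(a).*** Let $n$ be a growth order, and fix an integer $N>mn$. On $\{b_t\to\infty\}$, (C.4) with small $\epsilon$ gives
$$\sum_iw_t^i\le Nb_{t-1}\qquad\text{for all large }t. \tag{E.1}$$

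Call $t$ a *challenge* if $\max_i(w_t^i-w_{t-1}^i)>b_{t-1}$. The sequence $b_t$ increases only at challenges with $\xi_t=1$. So there are infinitely many challenges on $\{b_t\to\infty\}$.

Whether $t$ is a challenge is determined by $\mathcal F_t$ and $\omega_t$, and $\xi_t$ is independent of both. The coins at successive challenges are therefore i.i.d., if we pad them with fresh coins when there are only finitely many challenges. Consequently, a.s. on $\{b_t\to\infty\}$, there are arbitrarily late runs of $N$ consecutive challenges with $\xi_t=0$.

During such a run, $b_t$ keeps a constant value $b$, while $\sum_iw_t^i$ grows by more than $Nb$. This contradicts (E.1). Hence $b_t$ is bounded a.s., and (C.3) bounds the iterates. ∎

***Proof of Theorem 5(b).*** Call $t$ *informative* if $r_{t+1}\ge c\,\Gamma(x_t)$. For small enough $c>0$, this has probability at least $c$ given $\mathcal F_t$. For $\|x_t\|>R$, this follows from (B.1) and $r_{t+1}\ge1$. For $\|x_t\|\le R$, it follows from the local boundedness of $\Gamma$.

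Choose $0<\epsilon<2(p-q)-1$ and let $h_t=\lceil t^\epsilon\rceil$. Since $\sum_t(1-c)^{h_t}<\infty$, a.s. every sufficiently late window $(t,t+h_t]$ contains an informative time. Moreover, $\sum_ss^\epsilon\eta_s^2\zeta_s^2<\infty$ a.s., so the Cauchy–Schwarz inequality gives
$$\sum_{s=t+1}^{t+h_t}\eta_s\zeta_s\le\Big(2\sum_{s>t}s^\epsilon\eta_s^2\zeta_s^2\Big)^{1/2}\le\frac{c}{2C_0}\qquad\text{for all large }t. \tag{E.2}$$

Call $t$ an *anchor* if it is informative and $\|x_{t+1}-x_t\|\le1/2$. An informative pause is an anchor, and it has conditional probability at least $c\delta$. So there are infinitely many anchors a.s.

Let $t$ be a sufficiently late anchor. For $s>t$ we have $r_s\ge c\,\Gamma(x_t)$. Using (E.2), induction over $s\in(t,t+h_t]$ gives $\|x_s-x_t\|\le1$ and
$$\|x_{s+1}-x_s\|\le\eta_s\zeta_s\frac{\Gamma(x_s)}{r_s}\le\frac{C_0}{c}\,\eta_s\zeta_s\le\frac12. \tag{E.3}$$
The next informative time lies in this window, so it is again an anchor. Repeating the argument shows that (E.3) holds for all $s>t$.

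Thus $\sum_s\|x_{s+1}-x_s\|^2<\infty$ a.s., and Lemma B.1 shows that the iterates are bounded. ∎
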